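\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}
\newcommand\pa{\partial}
\newcommand\e{\epsilon}
\newcommand\de{\delta}

\begin{document}

\title{Utility-based hedging in the Almgren--Chriss model:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ekren and Nadtochiy on exponential-utility hedging of a European option with Lipschitz payoff in the Bachelier model with linear temporary price impact. The theorem states that the value function is continuously differentiable in the price and the inventory, and that the optimal trading rate is bounded and has a feedback form. Our proof uses neither the HJB equation nor backward SDEs. The logarithm of the value function is convex in the inventory by H\"older's inequality, and, before maturity, it is semiconvex in the price by a Cameron--Martin shift. These two facts give the regularity and the bound. Convexity also leads to a short derivation of the small impact expansion of the marginal indifference price, at times before maturity and with a terminal penalty proportional to the impact. We obtain this expansion for all Lipschitz payoffs, including calls and puts.
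\end{abstract}

\section{Introduction}

We study an agent with exponential utility who holds a European option and hedges it in the Almgren--Chriss model \cite{AC}: the unaffected price is a Brownian motion, and trading incurs a cost that is quadratic in its rate. The Hamilton--Jacobi--Bellman (HJB) equation of this problem has no diffusion in the inventory variable and is quadratic in the gradient. It is therefore not clear from the equation that the natural feedback formula for the optimal rate makes sense.

A closely related problem was formulated by Gu\'eant and Pu \cite{GP}. For Lipschitz payoffs, the feedback formula was established by Ekren and Nadtochiy \cite[Theorem 2]{EN}, by means of a uniform bound on the optimal rate \cite[Theorem 1]{EN}. They add noise to the inventory and cap the rate. They then use a comparison principle for viscosity solutions, classical solvability of the regularized equation, a stability estimate for the optimizers, and estimates for a forward-backward SDE under a changed measure. We know of no other proof of their theorem. The later duality theory of Dolinsky \cite{D} characterizes the optimal strategy under forced liquidation in general markets, and gives an explicit feedback formula for quadratic payoffs. The papers \cite{DM,DD} treat the limit in which the impact vanishes and the risk aversion grows in inverse proportion.

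Our main contribution is an elementary proof of Theorems 1 and 2 of \cite{EN}, including their assertions about the regularized problems. They appear below as Theorems \ref{th:bound} and \ref{th:main}. Let $u$ be the logarithmic value function. The proof rests on three observations.
\begin{enumerate}
\item By H\"older's inequality, $u$ is convex in the inventory. It grows at most quadratically, so its slope grows at most linearly. Once the feedback formula for the capped problem is known, Gronwall's lemma gives the uniform bound. In \cite{EN} the order is the opposite: convexity of $u$ is deduced from the uniform bound, by a maximum principle.
\item After a Cameron--Martin shift, the initial price enters the cost through a quadratic polynomial and no longer through the payoff. Hence, before maturity, $u$ is also convex in the price, up to an explicit smooth function.
\item A convex function that is touched from above by smooth functions is differentiable, and derivatives of convergent convex functions converge. Thus all the required continuity of the derivatives, including continuity in the noise level, follows from the continuity of $u$.
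\end{enumerate}
Only textbook results are used. We do not need, and do not reprove, the characterization of $u$ through the HJB equation that is also given in \cite{EN}.

Each of these tools has a history. The third observation combines the envelope argument of Benveniste and Scheinkman \cite{BS} with a classical fact from convex analysis \cite[Section 25]{R}. Convexity of logarithmic value functions is familiar in risk-sensitive control; see, e.g., \cite{DL}. The linear shift of the Brownian path is the one behind Bismut-type formulas for sensitivities \cite{F}. Semiconvexity and semiconcavity are used to construct feedback controls for degenerate problems in \cite{FSW}. From \cite{EN} we keep the formulation, the envelope formula for $\pa_\pi u$, the flow property of the optimizers, and the use of monotonicity to get uniqueness for the inventory equation. All of these are proved here.

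Our second contribution concerns the expansion of the marginal indifference price for small impact, \cite[Theorem 3]{EN}. This price is given by the derivative of $u$ in the number of options held. Since $u$ is convex in that variable, it is enough to expand $u$ itself. For the upper bound on $u$ we use the strategy of Dolinsky and Moshe \cite{DM}. For the lower bound we use weak duality, as they do, with a simple choice of drift. The resulting Theorem \ref{th:exp} holds before maturity, with the same scaling of the terminal penalty as in \cite{EN}. It requires only a Lipschitz payoff, whereas \cite{EN} also assumes a Lipschitz derivative.

Section \ref{se:hedge} contains the model and the complete proof of the feedback theorem. Section \ref{se:small} is devoted to the expansion.

\section{The optimal hedge and the indifference price}\label{se:hedge}

Fix $T,\sigma,\gamma,\eta>0$ and $l\ge0$. Let $(W,B)$ be the coordinate process on the two-dimensional Wiener space over $[0,T]$, let $(\cF_r)$ be its augmented filtration, and write $\EE_r:=\EE[\,\cdot\,|\cF_r]$. For $\e\ge0$, let $\cA^\e(t)$ be the set of progressively measurable processes $\nu$ on $[t,T]$ with $\EE\int_t^T\nu_r^2dr<\infty$ and $|\nu|\le1/\e$, where $1/0=\infty$. We identify controls that agree $dr\otimes d\PP$-a.e., so each control can be viewed as a Borel nonanticipative functional of the path. For $\de\ge0$, the price and the inventory are
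\[
S_r=s+\sigma(W_r-W_t),\qquad \pi_r=\pi+\int_t^r\nu_vdv+\de(B_r-B_t),\qquad r\in[t,T].
\]
The financial model is $\de=\e=0$. The noise $\de B$ is not needed for our method; we carry it along because the theorems of \cite{EN} include statements about it.

The agent holds $Q\in\RR$ options with payoff $H(S_T)$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The function $H:\RR\to\RR$ is Lipschitz, with constant $L$.
\end{ass}

The frictionless price $P(t,s):=\EE H(S_T)$ is continuous on $[0,T]\times\RR$ and smooth for $t<T$. With initial cash $x$, the terminal wealth, net of trading costs and of a penalty on the final inventory, is
\[
x+\pi s+\int_t^T\pi_rdS_r-\eta\int_t^T\nu_r^2dr-\frac l2\pi_T^2+QH(S_T).
\]
For the utility $y\mapsto-e^{-\gamma y}$, the maximal expected utility is therefore
\begin{equation}\label{eq:V}
V^{\de,\e}(t,s,\pi,x,Q)=-\exp\Big(-\gamma\big(x+\pi s+QP(t,s)\big)+u^{\de,\e}(t,s,\pi,Q)\Big),
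\end{equation}
where
\begin{gather}
u^{\de,\e}:=\inf_{\nu\in\cA^\e(t)}\log J(t,s,\pi;\nu),\qquad J(t,s,\pi;\nu):=\EE\, e^{\Xi(t,s,\pi;\nu)},\label{eq:u}\\
\Xi(t,s,\pi;\nu):=\gamma\eta\int_t^T\nu_r^2dr+\frac{\gamma l}2\pi_T^2-\gamma\int_t^T\pi_rdS_r-\gamma Q\big(H(S_T)-P(t,s)\big).\label{eq:Xi}
\end{gather}
We omit $Q$, $\de$ and $\e$ from the notation when they are fixed.

\begin{remark}
In \cite{EN}, controls may depend only on the increments after time $t$ of $W$ and, if $\de>0$, of $B$. Our class is larger, but Theorems \ref{th:bound} and \ref{th:main} show that the optimizers lie in the smaller class. The two conventions thus give the same values and the same optimizers.
\end{remark}

Integration by parts gives
\begin{equation}\label{eq:ibp}
\int_t^T\pi_rdS_r=\pi(S_T-s)+\int_t^T\nu_r(S_T-S_r)dr+\sigma\de I_t,\qquad I_t:=\int_t^T(B_r-B_t)dW_r.
\end{equation}
Hence $\Xi$ is, path by path, a quadratic function of $(\pi,Q,\nu)$. It is jointly convex, and strictly convex in $\nu$. By H\"older's inequality, the increasing functional $X\mapsto\log\EE e^X$ is convex. Since minimizing over one variable preserves convexity in the other, we have the following principle, valid whenever the infimum is finite:
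\begin{equation}\label{eq:C}
F(y,\nu)\text{ is pathwise convex in }(y,\nu)\quad\Longrightarrow\quad y\mapsto\inf_{\nu\in\cA^\e(t)}\log\EE\, e^{F(y,\nu)}\text{ is convex.}
\end{equation}

\subsection{A priori estimates of the value function}

\begin{lemma}\label{le:apriori}
There is $\bar\de\in(0,1]$, depending only on $(T,\sigma,\gamma,l)$, such that the following holds for every $\e>0$. As functions of $z=(t,s,\pi,Q,\de)\in\mathcal Z:=[0,T]\times\RR^3\times[0,\bar\de]$, the moment $\EE e^{3\Xi}$ is locally bounded and $J$ is continuous, both uniformly over $\nu\in\cA^\e(0)$. The function $u$ is continuous on $\mathcal Z$, and
\begin{equation}\label{eq:growth}
0\le u\le C_0(1+\pi^2),
\end{equation}
where $C_0>0$ is independent of $(t,s,\pi,\de,\e)$ and can be chosen uniformly for bounded $Q$.
\end{lemma}

\begin{proof}
Put $W^*:=\sup_{[0,T]}|W|$ and $R_t:=\gamma l(B_T-B_t)^2+\gamma\sigma|I_t|$. Conditioning on $B$ gives $\EE e^{\lambda I_0}=\EE\exp(\frac{\lambda^2}2\int_0^TB_r^2dr)$, which is finite for small $|\lambda|$. So we can fix $\bar\de\in(0,1]$ with $\EE e^{6\bar\de R_0}<\infty$. By scaling, $R_t$ has the law of $(1-t/T)R_0$.

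For $z$ in a compact set and $|\nu|\le1/\e$, formulas \eqref{eq:Xi} and \eqref{eq:ibp} give $\Xi\le C(1+W^*)+\bar\de R_t$. The Cauchy--Schwarz inequality then bounds $\EE e^{3\Xi}$. Each term in these two formulas is continuous in $z$ as an element of $L^2(\PP)$, uniformly over $|\nu|\le1/\e$. Since $|e^x-e^y|\le|x-y|(e^x+e^y)$, it follows that $J$ is continuous uniformly over $\nu$. Hence $e^u=\inf_\nu J$ is continuous.

The last two terms of \eqref{eq:Xi} are centered, so $\log J\ge\EE\Xi\ge0$ by Jensen's inequality. For $\nu=0$ we have
\[
\Xi\le\gamma l\pi^2-\gamma\sigma\pi(W_T-W_t)+\gamma\sigma|Q|L(2W^*+\sqrt T)+\bar\de R_t.
\]
H\"older's inequality, with exponent $3$ for each of the three random terms, gives the upper bound in \eqref{eq:growth}.
\end{proof}

From now on, $\de\in[0,\bar\de]$.

\subsection{Existence and uniqueness of the optimal control}

\begin{lemma}\label{le:exist}
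Problem \eqref{eq:u} has at most one optimizer if $\e\ge0$, and exactly one if $\e>0$.
\end{lemma}

\begin{proof}
The functional $J$ is finite at $\nu=0$ and strictly convex where it is finite, which gives uniqueness. By \eqref{eq:ibp} and Fatou's lemma, it is lower semicontinuous in $L^2(dr\otimes d\PP)$. For $\e>0$, the set $\cA^\e(t)$ is closed, bounded and convex in this Hilbert space. A convex lower semicontinuous function attains its minimum on such a set.
\end{proof}

We denote the optimizer by $\nu^*$, or $\nu^{*,\de,\e}$, and the corresponding inventory and cost by $\pi^*$ and $\Xi^*$.

\subsection{Derivatives of the value function}

We use two classical facts about convex functions on $\RR$; see \cite{BS} and \cite[Section 25]{R}.

\begin{lemma}\label{le:convex}
Let $f:\RR\to\RR$ be convex.
\begin{itemize}
\item[(a)] If $g\ge f$ is differentiable and $g(x)=f(x)$, then $f'(x)$ exists and equals $g'(x)$.
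\item[(b)] If $f'(x)$ exists, $x_n\to x$, and $f_n$ are differentiable convex functions converging pointwise to $f$, then $f_n'(x_n)\to f'(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the one-sided derivatives satisfy $f'_+(x)\le g'(x)\le f'_-(x)\le f'_+(x)$. For (b), fix $h>0$. For large $n$ we have $f_n'(x_n)\le(f_n(x+2h)-f_n(x+h))/h$. Letting $n\to\infty$ and then $h\downarrow0$ gives $\limsup f_n'(x_n)\le f'(x)$. The lower bound is symmetric.
\end{proof}

\begin{proposition}\label{pr:reg}
Let $\e>0$. The function $u$ is convex in $(\pi,Q)$. The derivatives $\pa_\pi u$ and $\pa_Qu$ exist and are continuous on $\mathcal Z$, and $\pa_su$ exists and is continuous on $\mathcal Z\cap\{t<T\}$. Moreover, with $K:=5C_0/(2\gamma\eta)$,
\begin{gather}
\pa_\pi u(t,s,\pi)\;\EE\, e^{\Xi^*}=\gamma\,\EE\big[e^{\Xi^*}\big(l\pi_T^*-(S_T-s)\big)\big],\label{eq:env}\\
|\pa_\pi u(t,s,\pi)|\le2\gamma\eta K(1+|\pi|).\label{eq:slope}
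\end{gather}
\end{proposition}

\begin{proof}
\emph{The variables $\pi$ and $Q$.} Convexity follows from \eqref{eq:C}. Keep the control $\nu^*$ fixed and replace $\pi$ by $\pi+h$. This adds
\[
\gamma h\big(l\pi_T^*-(S_T-s)\big)+\gamma lh^2/2
\]
to the cost. So $h\mapsto\log J(t,s,\pi+h;\nu^*)$ is a polynomial plus the logarithm of a Laplace transform. That transform is finite on $\RR$ by Lemma \ref{le:apriori}, hence smooth. The function dominates $u(t,s,\pi+h)$, with equality at $h=0$. Lemma \ref{le:convex}(a) gives the existence of $\pa_\pi u$ and formula \eqref{eq:env}. As $u$ is continuous on $\mathcal Z$, Lemma \ref{le:convex}(b) shows that $\pa_\pi u$ is continuous on $\mathcal Z$. The same argument applies to $Q$, in which $\Xi$ is affine.

With $\rho:=1+|\pi|$, convexity and \eqref{eq:growth} give
\[
\rho\,|\pa_\pi u(t,s,\pi)|\le\max_\pm u(t,s,\pi\pm\rho)\le C_0(1+4\rho^2)\le5C_0\rho^2,
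\]
which is \eqref{eq:slope}.

\emph{The variable $s$.} Let $\tau:=T-t>0$ and $k_r:=s(r-t)^+/(\sigma\tau)$. By the Cameron--Martin formula, every measurable $F\ge0$ satisfies
\[
\EE F(W,B)=\EE\Big[F(W-k,B)\exp\Big(\frac{s(W_T-W_t)}{\sigma\tau}-\frac{s^2}{2\sigma^2\tau}\Big)\Big].
\]
Apply this to $F=e^{\Xi(t,s,\pi;\nu)}$. The substitution $W\mapsto W-k$ maps $\cA^\e(t)$ bijectively onto itself. It turns $S_T$ into $\sigma(W_T-W_t)$, which does not depend on $s$, and it turns $dS_r$ into $\sigma dW_r-(s/\tau)dr$. Consequently, the function
\[
w:=u(t,s,\pi)-\gamma Q\big(P(t,s)-P(t,0)\big)+\Big(\frac1{2\sigma^2\tau}+\frac{\gamma\tau}{4\eta}\Big)s^2
\]
has the representation
\begin{equation}\label{eq:w}
w=\min_{\nu\in\cA^\e(t)}\log\EE\exp\Big(\Xi(t,0,\pi;\nu)+s\Big(\frac{W_T-W_t}{\sigma\tau}+\frac\gamma\tau\int_t^T\pi_rdr\Big)+\frac{\gamma\tau}{4\eta}s^2\Big).
\end{equation}
Up to terms that are affine in $(s,\nu)$, the exponent equals
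\[
\frac{\gamma l}2\pi_T^2+\gamma\int_t^T\Big(\eta\nu_r^2+\frac{T-r}\tau\,s\nu_r+\frac{s^2}{4\eta}\Big)dr.
\]
This is convex in $(s,\nu)$, because $0\le(T-r)/\tau\le1$. By \eqref{eq:C}, $w$ is convex in $s$.

For fixed $\nu$, the expression minimized in \eqref{eq:w} is again a polynomial in $s$ plus the logarithm of a Laplace transform. It is finite for all $s$, as one sees by undoing the shift. As before, Lemma \ref{le:convex} shows that $\pa_sw$ exists and is continuous on $\mathcal Z\cap\{t<T\}$. The same then holds for $\pa_su$.
\end{proof}

\subsection{The optimal control in feedback form}

We first show that \eqref{eq:env} persists along the optimal path.

\begin{lemma}\label{le:flow}
Let $\e>0$ and $p_r:=\pa_\pi u(r,S_r,\pi_r^*)$. For every $r\in[t,T]$, almost surely,
\begin{equation}\label{eq:envr}
p_r\,\EE_r\, e^{\Xi^*}=\gamma\,\EE_r\big[e^{\Xi^*}\big(l\pi_T^*-(S_T-S_r)\big)\big].
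\end{equation}
\end{lemma}

\begin{proof}
For $\nu\in\cA^\e(t)$, write $\Xi(t,s,\pi;\nu)=\Xi_{t,r}+\Xi(r,S_r,\pi_r;\nu)$. Here $\Xi_{t,r}$ is $\cF_r$-measurable and involves $\nu$ only on $[t,r]$. Let $\nu^\omega\in\cA^\e(r)$ be the control obtained from $\nu$ by freezing the path up to time $r$ at $\omega$. It depends only on the increments after $r$. Since these are independent of $\cF_r$, for a.e.\ $\omega$,
\begin{equation}\label{eq:freeze}
\EE_r\big[e^{\Xi(t,s,\pi;\nu)}\big](\omega)=e^{\Xi_{t,r}(\omega)}J\big(r,S_r(\omega),\pi_r(\omega);\nu^\omega\big).
\end{equation}
Taking $t=r$ and averaging over $\omega$, we see that every problem started at time $r$ has an optimizer that depends only on the increments after $r$. Let $\beta^1,\beta^2,\dots$ be such optimizers for a dense sequence of initial points in $\RR^2$. The equicontinuity in Lemma \ref{le:apriori} gives $e^{u(r,\cdot,\cdot)}=\inf_nJ(r,\cdot,\cdot;\beta^n)$.

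For each $n$, consider the $\cF_r$-measurable event on which
\[
J\big(r,S_r(\omega),\pi_r^*(\omega);\beta^n\big)<J\big(r,S_r(\omega),\pi_r^*(\omega);(\nu^*)^\omega\big).
\]
It is null. Otherwise, by \eqref{eq:freeze}, switching from $\nu^*$ to $\beta^n$ at time $r$ on this event would strictly decrease $J(t,s,\pi;\cdot)$. Hence, for a.e.\ $\omega$, the control $(\nu^*)^\omega$ is optimal for the initial condition $(r,S_r(\omega),\pi_r^*(\omega))$. Apply \eqref{eq:env} at this point and multiply by $e^{\Xi_{t,r}(\omega)}$. Computing conditional expectations as in \eqref{eq:freeze}, we obtain \eqref{eq:envr}.
\end{proof}

For $\e>0$, define
\[
b^{\de,\e}(r,s,\pi):=\Big(-\frac{\pa_\pi u^{\de,\e}(r,s,\pi)}{2\gamma\eta}\wedge\frac1\e\Big)\vee\Big(-\frac1\e\Big).
\]
This is the minimizer of $y\mapsto\gamma\eta y^2+y\,\pa_\pi u^{\de,\e}$ over $|y|\le1/\e$. By Proposition \ref{pr:reg}, it is continuous in $(r,s,\pi,\de)$, nonincreasing in $\pi$, and bounded in absolute value by $K(1+|\pi|)$.

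\begin{proposition}\label{pr:euler}
Let $\e>0$. Then $\nu_r^*=b^{\de,\e}(r,S_r,\pi_r^*)$, $dr\otimes d\PP$-a.e. If $|p|\le2\gamma\eta/\e$ a.e., then $\nu^*$ also minimizes $J$ over $\cA^0(t)$.
\end{proposition}

\begin{proof}
By \eqref{eq:ibp}, the pathwise derivative of $e^\Xi$ at $\nu^*$ in a direction $\alpha\in\cA^0(t)$ is
\[
G(\alpha):=e^{\Xi^*}\int_t^T\alpha_r\big(2\gamma\eta\nu_r^*+\gamma l\pi_T^*-\gamma(S_T-S_r)\big)dr.
\]
Here $e^{\Xi^*}\in L^3$ and $\alpha\in L^2$, while the expression in parentheses and $p_r$ have moments of all orders, uniformly in $r$. So Fubini's theorem and \eqref{eq:envr} give
\begin{equation}\label{eq:grad}
\EE\,G(\alpha)=\EE\Big[e^{\Xi^*}\int_t^T\alpha_r(2\gamma\eta\nu_r^*+p_r)dr\Big].
\end{equation}

Let $\hat\nu_r:=b^{\de,\e}(r,S_r,\pi_r^*)$ and $\alpha:=\hat\nu-\nu^*$. For $\lambda\in(0,1]$, the quotient $(e^{\Xi(t,s,\pi;\nu^*+\lambda\alpha)}-e^{\Xi^*})/\lambda$ has a finite nonnegative mean. By convexity it decreases to $G(\alpha)$ as $\lambda\downarrow0$, so $\EE\,G(\alpha)\ge0$. On the other hand, the minimizing property of $\hat\nu_r$ gives $\alpha_r(2\gamma\eta\hat\nu_r+p_r)\le0$, that is,
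\[
\alpha_r(2\gamma\eta\nu_r^*+p_r)\le-2\gamma\eta\alpha_r^2.
\]
In view of \eqref{eq:grad}, this forces $\alpha=0$.

If $|p|\le2\gamma\eta/\e$, then $2\gamma\eta\nu^*+p=0$, and \eqref{eq:grad} vanishes for every direction. For $\nu\in\cA^0(t)$, convexity gives $e^{\Xi(t,s,\pi;\nu)}\ge e^{\Xi^*}+G(\nu-\nu^*)$. Taking expectations proves the second claim.
\end{proof}

The next result contains \cite[Theorem 1]{EN}.

\begin{theorem}\label{th:bound}
Let Assumption \ref{ass} hold, and let $\e>0$, $\de\in[0,\bar\de]$ and $(t,s,\pi)\in[0,T]\times\RR^2$. For every $\omega$, the equation
\begin{equation}\label{eq:closed}
\pi_r=\pi+\int_t^rb^{\de,\e}(v,S_v,\pi_v)dv+\de(B_r-B_t),\qquad r\in[t,T],
\end{equation}
has a unique solution. The solution is continuous in $\de$ for the uniform norm, is adapted to the filtration generated by $S$ and $\de(B-B_t)$, and is a.s.\ equal to $\pi^*$. For all $r\in[t,T]$, it satisfies
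\begin{equation}\label{eq:bound}
\frac{|\pa_\pi u^{\de,\e}(r,S_r,\pi_r)|}{2\gamma\eta}\le K(1+|\pi_r|)\le Ke^{KT}\Big(1+|\pi|+\de\sup_{t\le v\le r}|B_v-B_t|\Big),
\end{equation}
where $K$ does not depend on $(t,s,\pi,\de,\e)$.
\end{theorem}

\begin{proof}
In terms of $y_r:=\pi_r-\de(B_r-B_t)$, equation \eqref{eq:closed} is an ODE $\dot y=f(r,y)$. Its right-hand side is continuous, nonincreasing in $y$, and of linear growth. Peano's theorem gives a solution on $[t,T]$, and \eqref{eq:slope} with Gronwall's lemma gives \eqref{eq:bound}.

Let $\bar y$ solve a second such equation, with right-hand side $\bar f$ and the same initial value. As $\bar f$ is nonincreasing, $\frac d{dr}|y_r-\bar y_r|\le|f-\bar f|(r,y_r)$ for a.e.\ $r$. Thus
\begin{equation}\label{eq:stab}
\sup_{t\le v\le r}|y_v-\bar y_v|\le\int_t^r|f-\bar f|(v,y_v)\,dv.
\end{equation}
This proves uniqueness. The function $b^{\de,\e}(r,s,\pi)$ is uniformly continuous on compact sets of $(r,s,\pi,\de)$. So \eqref{eq:stab} and \eqref{eq:bound} also show that the solution on $[t,r]$ depends continuously on $\de$ and on the paths of $S$ and $\de(B-B_t)$ on $[t,r]$. In particular, it is adapted as claimed. Finally, $\pi^*$ solves \eqref{eq:closed} a.s., by Proposition \ref{pr:euler}.
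\end{proof}

For $\e>0$ we now fix the following versions, for all $\de$ at once: $\pi^{*,\de,\e}$ is the solution of \eqref{eq:closed}, and $\nu_r^{*,\de,\e}=b^{\de,\e}(r,S_r,\pi_r^{*,\de,\e})$. Both have continuous paths. We can now prove the main result, \cite[Theorem 2]{EN}.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, fix $Q\in\RR$, and put $1/\e_0(y):=Ke^{KT}(1+y)$ for $y\ge0$. The following holds for every $(t,s,\pi)\in[0,T]\times\RR^2$.
\begin{itemize}
\item[(i)] For $\e\in[0,\e_0(|\pi|)]$, the optimal control $\nu^{*,0,\e}$ exists, is unique, and does not depend on $\e$. It has a continuous version that is adapted to $S$ and bounded in absolute value by $1/\e_0(|\pi|)$.
\item[(ii)] For every $\e\ge0$, the function $u^{0,\e}(t,\cdot,\cdot)$ is continuously differentiable. The derivative $\pa_su^{0,\e}$ is continuous on $[0,T)\times\RR^2$. The derivative $\pa_\pi u^{0,\e}$ is continuous on $[0,T]\times\RR^2$ and satisfies the linear bound \eqref{eq:slope}.
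\item[(iii)] For $\e\in[0,\e_0(|\pi|)]$, the optimal inventory $\pi^{*,0,\e}$ is the unique solution of
\begin{equation}\label{eq:ode}
\dot\pi_r=-\frac1{2\gamma\eta}\,\pa_\pi u^{0,\e}(r,S_r,\pi_r),\qquad\pi_t=\pi,
\end{equation}
and $\nu_r^{*,0,\e}$ equals the right-hand side of \eqref{eq:ode} along this solution.
\item[(iv)] For every $\e>0$ and every $\omega$,
\[
\lim_{\de\downarrow0}\sup_{r\in[t,T]}\big|\nu_r^{*,\de,\e}-\nu_r^{*,0,\e}\big|=0=\lim_{\e'\downarrow0}\sup_{r\in[t,T]}\big|\nu_r^{*,0,\e'}-\nu_r^{*,0,0}\big|.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\de=0$ and $0<\e\le\e_0(|\pi|)$. By \eqref{eq:bound}, we have $|p_r|/(2\gamma\eta)\le1/\e_0(|\pi|)\le1/\e$. So the truncation in $b^{0,\e}$ is inactive along $\pi^{*,0,\e}$, and this process solves \eqref{eq:ode}. By Proposition \ref{pr:euler}, $\nu^{*,0,\e}$ is optimal in $\cA^0(t)$. By Lemma \ref{le:exist}, it is the only such control. Together with Theorem \ref{th:bound}, this proves (i). The fixed versions for different $\e$ agree for every $\omega$, since they agree a.s.\ and are continuous functions of the path. We use this common version for $\e=0$.

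Since $\e_0$ is decreasing, (i) implies that, for every $R>0$,
\begin{equation}\label{eq:local}
u^{0,0}=u^{0,\e}\quad\text{on }[0,T]\times\RR\times[-R,R],\qquad0<\e\le\e_0(R).
\end{equation}
For $\e>0$, statement (ii) follows from Proposition \ref{pr:reg} and the identity $u(T,s,\pi)=\gamma l\pi^2/2$. By \eqref{eq:local}, it extends to $\e=0$.

Taking $R>e^{KT}(1+|\pi|)$ in \eqref{eq:local} and using \eqref{eq:bound}, we see that the optimal inventory also solves \eqref{eq:ode} with $\e=0$. For every $\e\ge0$, the function $u^{0,\e}$ is convex in $\pi$, so \eqref{eq:stab} gives uniqueness for \eqref{eq:ode}. This proves (iii).

By Theorem \ref{th:bound}, $\pi^{*,\de,\e}\to\pi^{*,0,\e}$ uniformly as $\de\downarrow0$. The joint continuity of $b^{\de,\e}$ then gives the first limit in (iv). The second is immediate from (i).
\end{proof}

\subsection{The marginal indifference price}

The indifference price of $q$ options is the amount $c$ for which
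\[
V^{0,0}(t,s,\pi,x,Q)=V^{0,0}(t,s,\pi,x+c,Q-q).
\]
The marginal indifference price $p^*$ is the limit of $c/q$ as $q\to0$. Since $K$ can be chosen uniformly for bounded $Q$, identity \eqref{eq:local} holds with a single $\e$ for all $Q$ in a bounded interval. By Proposition \ref{pr:reg}, $u^{0,0}$ is therefore convex and differentiable in $Q$. It follows from \eqref{eq:V} that
\begin{equation}\label{eq:price}
p^*(t,s,\pi,Q)=P(t,s)-\frac1\gamma\,\pa_Qu^{0,0}(t,s,\pi,Q).
\end{equation}

\section{Expansion for small price impact}\label{se:small}

In this section $\de=\e=0$ and $\eta\downarrow0$. Following \cite{EN}, we take $l=\bar l\eta$ with a fixed $\bar l\ge0$. We fix $t<T$ and $(s,\pi,Q)\in\RR^3$, and write $u$ for $u^{0,0}(t,s,\pi,Q)$. Put
\[
\kappa:=\sqrt{\frac{\gamma\sigma^2}{2\eta}},\qquad a:=\eta\kappa=\frac12\sqrt{2\eta\gamma\sigma^2},\qquad\xi:=\pi+QH'(S_T).
\]
Then $a\kappa=\gamma\sigma^2/2$ and $l/a\to0$. Since $S_T$ has a density, $H$ is a.s.\ differentiable at $S_T$, and $\xi$ is a well-defined bounded random variable. The next two lemmas show that $u/(\gamma a)\to\EE\xi^2$. The strategy in the first is that of \cite[Proposition 4.1]{DM}, adjusted for the terminal penalty.

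\begin{lemma}\label{le:upper}
$\limsup_{\eta\downarrow0}u/(\gamma a)\le\EE\xi^2$.
\end{lemma}

\begin{proof}
Take $\eta$ so small that $l\le a$, and define
\[
\bar H(x):=\inf_{y\in\RR}\big\{QH(x+2ay)+(a-l/2)y^2\big\},\qquad\bar P(r,x):=\EE\bar H\big(x+\sigma(W_T-W_r)\big).
\]
The function $\bar H$ is Lipschitz. Hence $\bar P$ is continuous up to $T$, and for $r<T$ it is smooth, has bounded $\pa_x\bar P$, and satisfies $\pa_r\bar P+\frac{\sigma^2}2\pa_{xx}\bar P=0$. The ODE
\[
\dot\pi_r=\nu_r:=-\kappa\Delta_r,\qquad\Delta_r:=\pi_r+\pa_x\bar P(r,S_r-2a\pi_r),\qquad\pi_t=\pi,
\]
thus defines a bounded adapted control on $[t,T)$. Let $N_r:=\bar P(r,S_r-2a\pi_r)-a\pi_r^2$. It\^o's formula gives
\[
dN_r+\pi_rdS_r-\eta\nu_r^2dr=\Delta_rdS_r+(2a\kappa-\eta\kappa^2)\Delta_r^2dr=\Delta_rdS_r+\frac{\gamma\sigma^2}2\Delta_r^2dr.
\]
Choosing $y=\pi_T$ in the definition of $\bar H$ shows that $N_T\le QH(S_T)-l\pi_T^2/2$. Therefore
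\[
\Xi\le\gamma\big(QP(t,s)-N_t\big)-\gamma\sigma\int_t^T\Delta_rdW_r-\frac{\gamma^2\sigma^2}2\int_t^T\Delta_r^2dr.
\]
The exponential of the last two terms has mean one. So $u\le\gamma(QP(t,s)-N_t)$, that is,
\[
\frac u{\gamma a}\le\pi^2-\EE\inf_{y\in\RR}\Big\{Q\,\frac{H(S_T+2a(y-\pi))-H(S_T)}a+\Big(1-\frac l{2a}\Big)y^2\Big\}.
\]
The first term in braces is at most $2|Q|L|y-\pi|$ in absolute value. Hence the infimum is uniformly bounded and can be restricted to a compact interval independent of $\eta$ and $\omega$. On this interval, the expression in braces a.s.\ converges uniformly to $2QH'(S_T)(y-\pi)+y^2$, whose minimum over $\RR$ is $\pi^2-\xi^2$. Bounded convergence completes the proof.
\end{proof}

The second lemma uses the elementary half of the Bou\'e--Dupuis formula \cite{BD}, which plays the role of the weak duality in \cite[Lemma 3.1]{DM}. We include its short derivation.

\begin{lemma}\label{le:lower}
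$\liminf_{\eta\downarrow0}u/(\gamma a)\ge\EE\xi^2$.
\end{lemma}

\begin{proof}
Let $Y_r:=\EE_r\xi$, a bounded continuous martingale with $Y_T=\xi$. For $r\in[t,T]$ put
\[
A_r:=\int_t^r\kappa e^{-\kappa(r-v)}Y_vdv,\qquad D_r:=Y_r-A_r,
\]
and let $A=0$ before $t$. Both processes are bounded uniformly in $\eta$, and $A_T\to\xi$ a.s.\ as $\eta\downarrow0$. We have $\dot A=\kappa D$ and $dD_r=-\kappa D_rdr+dY_r$. It\^o's formula for $D^2$ and the identity $\EE_rD_v=e^{-\kappa(v-r)}D_r$, $v\ge r$, give
\begin{equation}\label{eq:D}
2\kappa\,\EE\int_t^TD_r^2dr=\EE\xi^2-\EE D_T^2\le\EE\xi^2,\qquad|\EE_r(A_T-A_r)|\le|D_r|.
\end{equation}

Let $\tilde W:=W-2aA/\sigma$, and let $\tilde\nu$ and $\tilde\Xi$ be the functionals $\nu^*$ and $\Xi^*$ evaluated at the path $\tilde W$. The process $\tilde\nu$ is bounded and adapted, and the price becomes $S-2aA$. Since $2a\kappa/\sigma=\gamma\sigma$, Girsanov's theorem shows that $\tilde W$ is a Brownian motion under the measure with density
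\[
Z:=\exp\Big(\gamma\sigma\int_t^TD_rdW_r-\gamma a\kappa\int_t^TD_r^2dr\Big).
\]
By Jensen's inequality,
\[
u=\log\EE\big[Ze^{\tilde\Xi}\big]\ge\EE\tilde\Xi-\gamma a\kappa\,\EE\int_t^TD_r^2dr.
\]
Dropping the terminal penalty and using \eqref{eq:ibp}, we get
\[
\frac{\EE\tilde\Xi}\gamma\ge\EE\int_t^T\big(\eta\tilde\nu_r^2+2a\tilde\nu_r\,\EE_r(A_T-A_r)\big)dr+\EE\big[2a\pi A_T+QH(S_T)-QH(S_T-2aA_T)\big].
\]
By \eqref{eq:D}, the integrand is at least $-a^2D_r^2/\eta=-a\kappa D_r^2$. Combining the last two displays with \eqref{eq:D}, we obtain
\[
\frac u{\gamma a}\ge\EE\Big[2\pi A_T+Q\,\frac{H(S_T)-H(S_T-2aA_T)}a\Big]-\EE\xi^2.
\]
By bounded convergence, the right-hand side tends to $2\EE\xi^2-\EE\xi^2=\EE\xi^2$.
\end{proof}

\begin{theorem}\label{th:exp}
Let Assumption \ref{ass} hold, and let $l=\bar l\eta$ with $\bar l\ge0$. For every $(t,s,\pi,Q)\in[0,T)\times\RR^3$, as $\eta\downarrow0$,
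\begin{equation}\label{eq:exp}
p^*(t,s,\pi,Q)=P(t,s)-\sqrt{2\eta\gamma\sigma^2}\;\EE\big[H'(S_T)\big(\pi+QH'(S_T)\big)\big]+o(\sqrt\eta).
\end{equation}
The expectation in \eqref{eq:exp} equals
\begin{equation}\label{eq:gamma}
\big(\pi+Q\pa_sP(t,s)\big)\pa_sP(t,s)+Q\int_t^T\EE\big[\sigma^2\big(\pa_{ss}P(r,S_r)\big)^2\big]dr.
\end{equation}
\end{theorem}

\begin{proof}
The functions $Q\mapsto u/(\gamma a)$ are convex and differentiable. By Lemmas \ref{le:upper} and \ref{le:lower}, they converge pointwise to $\EE(\pi+QH'(S_T))^2$. Lemma \ref{le:convex}(b) gives
\[
\frac{\pa_Qu}{\gamma a}\to2\,\EE\big[H'(S_T)\,\xi\big],
\]
and \eqref{eq:price} yields \eqref{eq:exp}. For $r<T$, the bounded martingale $\pa_sP(r,S_r)=\EE_rH'(S_T)$ has differential $\sigma\pa_{ss}P(r,S_r)dW_r$. It converges to $H'(S_T)$ as $r\uparrow T$, so It\^o's isometry gives \eqref{eq:gamma}.
\end{proof}

\begin{remark}
Written with \eqref{eq:gamma}, the expansion is that of \cite[Theorem 3]{EN}, without the assumption that $H'$ is Lipschitz. The statement there formally includes $t=T$. That endpoint has to be excluded, because $p^*(T,s,\pi,Q)=H(s)$ for every $\eta$, while \eqref{eq:gamma} need not vanish at $t=T$.
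\end{remark}

\end{document}
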